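\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Source}{\mathbf{Source}}
\newcommand{\Flat}{\mathbf{Flat}}
\newcommand{\Gen}{\mathbf{Gen}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Mer}{\mathcal{M}}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\NL}{NL}
\DeclareMathOperator{\ord}{ord}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1.}}

\title{Lower Bounds for Exact Gradients\\ in Array Languages without Accumulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

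\begin{document}
\maketitle

\begin{abstract}
Reverse-mode differentiation turns each read of a variable into an accumulation.
Huot and Shaikhha proposed to avoid accumulators by using pure map, reduce and scan on
arrays of reals, and stated an overhead of $4\cdot3^p$ for programs of nesting depth $p$.
We prove lower bounds for every gradient program in this language, however it is obtained.
We assume exact real arithmetic, with unary primitives that satisfy algebraic differential
equations of bounded order, as $\exp$, $\log$ and $\sin$ do.
For each $p\ge3$ we give a fixed program of cost $\Theta(n^p)$ on arrays of length $n$,
all of whose gradient programs of size at most $n/3$ cost $\Omega(n^{p+1})$.
Forward mode matches this bound. Under the same size condition the overhead is already
unbounded at depth two.
For gradient programs of bounded size, nested arrays restore the running time only at a
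polynomial price in array size. Even with indexing, scatter and arbitrary shapes, constant
overhead at nesting depth $q\ge p$ requires an intermediate value with
$\Omega(n^{1+(p-2)/(q-1)})$ entries, and this is attained. With one accumulator, $O(n)$
entries suffice.
\end{abstract}

\section{Introduction}

The cheap gradient principle says that the gradient of a program $\RR^d\to\RR$ costs a
constant times as much as the program \cite{BS,GW}. The usual algorithm relies on updates
\texttt{x += y}. Array languages owe much of their parallelism to the absence of such
updates, so one would like gradients that use only array combinators.

Huot and Shaikhha \cite{HS} formulate this goal precisely. Their source language has arrays
of reals with \texttt{map2} and \texttt{reduce}, and their target language adds scans and
shifts. Their complexity theorem bounds the overhead by $4\cdot3^p$, where $p$ is the depth
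to which array operations are nested. Other systems instead add an accumulation effect
\cite{Dex,Futhark,CHAD}, or first turn the program into bulk operations on multidimensional
arrays \cite{Horde}. This raises two questions. What is the best possible dependence on $p$?
And are accumulators or large arrays needed, or only convenient?

In this paper, we answer both for exact gradient programs of bounded size over the usual
scalar primitives. On arrays of reals, no function of $p$ bounds the overhead, and from depth
three on nothing beats forward mode in the worst case. On nested arrays, a cheap gradient
without accumulators needs polynomially larger arrays, and we determine the exponent for our
examples. Table~\ref{tab:results} summarizes these results. To our knowledge, they are the
first unconditional separations between array combinators and accumulation for computing
gradients.

\begin{table}[t]
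\centering\small
\begin{tabular}{lll}
\toprule
Language of the gradient & Best possible & Where\\
\midrule
Loops with an array accumulator & cost $O(n^p)$, volume $O(n)$ & standard\\
Arrays of reals & cost $\Theta(n^{p+1})$ & Thm.~\ref{thm:flat}, \S\ref{sec:tight}\\
Arrays of any ground type & cost $\times$ volume $=\Theta(n^{p+2})$ & Thm.~\ref{thm:gen}\\
Any shapes, indexing, depth $q\ge p$ & volume $\Theta(n^{1+\frac{p-2}{q-1}})$ at cost $O(n^p)$
 & Thm.~\ref{thm:reg}\\
\bottomrule
\end{tabular}
\caption{Exact gradients of the term $e_p$, $p\ge3$, which has cost $\Theta(n^p)$ and volume
$\Theta(n)$. Volume is the number of entries of the largest intermediate value. Gradient
programs have size bounded independently of $n$ and use the primitives of
Section~\ref{sec:target}.}
\label{tab:results}
\end{table}

\subsection{Examples}

\begin{example}[Three nested maps]\label{ex:three}
Let $A,B,C$ be arrays of $n$ reals, and consider
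\begin{verbatim}
    sum (map (a. sum (map (b.
      let s = sum (map (c. exp(a*b*c)) C) in s*s) B)) A)
\end{verbatim}
This term costs $\Theta(n^3)$. With $s_{il}=\sum_j\exp(a_ib_lc_j)$, its derivative in $c_j$ is
\[
 G_j=\sum_{i,l}2a_ib_l\,s_{il}\exp(a_ib_lc_j).
\]
An imperative program visits each pair $(i,l)$, computes $s_{il}$, and adds a contribution to
every $G_j$. It takes time $O(n^3)$ and memory $O(n)$.
\end{example}

\begin{example}[The same gradient on arrays of reals]\label{ex:naive}
A body that returns one real cannot return $n$ contributions, and there is no matrix in which
to keep the $s_{il}$. We can instead move the loop over $C$ to the outside:
\begin{verbatim}
    map (c. sum (map (a. sum (map (b.
      let s = sum (map (c'. exp(a*b*c')) C) in
      2*a*b*s*exp(a*b*c)) B)) A)) C
\end{verbatim}
This evaluates every $s_{il}$ once per output, and costs $\Theta(n^4)$. We will show that over
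$+,-,*,/,\exp,\log,\sin,\cos$, any program of size at most $n/3$ on arrays of reals needs
$n^4/8$ nonlinear operations for this gradient.
\end{example}

\subsection{Contributions}

All lower bounds below concern exact computation over the primitives of
Section~\ref{sec:target}.
\begin{itemize}
\item We represent an execution as a \emph{blocked trace}, which records how many reals leave
each loop body (Section~\ref{sec:traces}). We prove an inequality between these widths and the
number of nonlinear operations (Theorem~\ref{thm:width}).
\item For gradient programs of size at most $n/3$ in the first-order target language of
\cite{HS}, we deduce overhead $\Omega(n)$ at every depth $p\ge3$, and overhead $\Omega(k)$ at
depth two with $k$ scalar inputs (Section~\ref{sec:complexity}).
\item We show that these rates and the threshold on depth are sharp, as is the order of the
size condition at depth three (Section~\ref{sec:tight}).
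\item For programs of bounded size, we obtain trade-offs between cost and array size in two
richer languages (Section~\ref{sec:beyond}).
\end{itemize}

\section{Gradients of nested array operations}

\subsection{Free variables under a map}

Suppose that the body of a map reads an array $C$ from its context. Each iteration then
contributes a whole array to the derivative in $C$. The rule for \texttt{map2} in \cite{HS}
collects these contributions in an array and reduces it. That intermediate array has arrays
among its entries, so it has no type in their target language. It does have one in the
extension by general arrays described in their appendix.

One could hope to repair the rule by splitting and interchanging loops, or by using identities
between the primitives. A lower bound has to exclude all such repairs. In particular, it cannot
assume that the gradient program computes any intermediate value of the source program.

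\subsection{Insights for a lower bound}

\para{Insight 1} Example~\ref{ex:three} has only $3n$ inputs, but it contains $n^3$
algebraically independent exponentials. We can differentiate any correct program formally with
respect to each of them. The chain rule then fails only at transcendental operations, and at
each of these the error lies in a space of bounded dimension.

\para{Insight 2} An operation inside a body influences the outputs only through the result of
that body. If few reals are returned in total, their adjoints generate a field of small
transcendence degree. Over this field, an operation in a body with one result accounts for a
bounded number of dimensions, however many outputs depend on it.

\para{Insight 3} The formal derivatives of the $G_j$ contain all products of two exponentials
from the same sum $s_{il}$. There are about $n^4/2$ such products, and most remain linearly
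independent over any field of small transcendence degree.

\section{Languages and hard terms}

\subsection{Source Language}

We recall the language $\Source$ of \cite{HS}. Its types are the reals, products, and arrays of
reals of a static length. Its terms are variables, real constants, \texttt{let}, pairs,
projections, scalar operations, and
\[
 \texttt{map2 (x,y.$h$) $e_1$ $e_2$}\qquad\text{and}\qquad
 \texttt{reduce (x,y.$h$) $e_1$ $e_2$}.
\]
The \emph{body} $h$ has real type. The body of \texttt{map2} may use every variable in scope.
The body of \texttt{reduce} uses only \texttt{x,y}, and is associative with unit $e_1$. We write
\texttt{map} for the unary case of \texttt{map2}, and \texttt{sum} for \texttt{reduce + 0}.

\subsection{Target Language}\label{sec:target}

We write $\Flat$ for the target language of \cite{HS} without lambda abstractions. This is the
language on which their cost model is defined. It extends $\Source$ by tuples, by left and right
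scans, which lengthen an array by one, and by two shifts, which drop its first or last entry.
We call maps, reductions and scans \emph{iterators}. In the lower bounds, the body of any
iterator may have free variables and need not be associative.

The binary primitives are among $+,-,*,/$. For the unary ones we use the following notion.

\begin{definition}[Order]
The \emph{order} of a real analytic function $\phi$ on an open interval is the least $o$ for
which $P(t,\phi,\phi',\dots,\phi^{(o)})=0$ for some nonzero real polynomial $P$.
\end{definition}

We fix $r\ge1$, and assume throughout that each unary primitive is analytic on an open subset of
$\RR$ and has order at most $r$ on each component. For instance, $r=1$ covers square root,
$\exp$, $\log$, $\sin$, $\cos$, $\tanh$ and $\arctan$, and $r=2$ also covers the error function
and Bessel functions. For upper bounds we assume that $+$, $*$ and $\exp$ are present. As in
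\cite{HS}, we also assume there that derivatives of primitives are available at bounded cost.

\subsection{Cost model}

The model of \cite{HS} counts moves, additions, multiplications and nonlinear operations.
Variables and scalar operations have constant cost. An iterator over $\ell$ entries pays for its
arguments, $\ell$ executions of its body, and $O(\ell)$ moves. A shift pays for the length of its
array. We write $\Cost(g)$ for the sum of the four counts, and $\NL(g)\le\Cost(g)$ for the number
of unary primitives executed.

The \emph{size} $|g|$ is the number of syntax nodes of $g$. Its \emph{depth}, called NAO in
\cite{HS}, is the largest number of bodies enclosing a syntax node. The \emph{volume} of a type is
the number of scalars in a value of that type, counted without sharing. An iterator is
\emph{outermost} if it lies in no body.

\begin{definition}[Volume, width and footprint]
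The \emph{volume} $V(g)$ is the largest volume of the type of a subterm of $g$. The \emph{width}
$w(g)$ is the largest volume returned by the body of an outermost iterator, or $1$ if there is
none. The \emph{footprint} $M(g)$ is the total volume returned by all executions of these bodies,
plus the number of unary primitives that lie in no body.
\end{definition}

Every term of $\Flat$ has width one. A \emph{gradient term} for $e$ is a term in the same context
that evaluates exactly to the gradient of $e$ on some nonempty open set of inputs. It may depend
on $n$ in any way. The gradient terms that we construct are correct on all inputs. Asymptotic
notation refers to $n\to\infty$, with $r$ and the depths fixed.

\subsection{The hard terms}

Let $x$ be a list of real variables containing $c_1,\dots,c_k$, and let $m_1,\dots,m_N$ be
distinct monomials in the other variables. Put
\begin{equation}\label{eq:hard}
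 E_{\beta j}=\exp(m_\beta c_j),\quad s_\beta=\sum_{j=1}^kE_{\beta j},\quad
 f=\sum_{\beta=1}^Ns_\beta^2,\quad
 G_j=\frac{\partial f}{\partial c_j}=2\sum_{\beta=1}^N m_\beta s_\beta E_{\beta j}.
\end{equation}
Write \texttt{row(m)} for \texttt{sum (map (c.\ exp(m*c)) C)}. For $p\ge3$ and arrays
$A_1,\dots,A_{p-1},C$ of length $n$, the term $e_p$ is
\begin{verbatim}
    sum (map (a_1. ... sum (map (a_{p-1}.
      let s = row(a_1*...*a_{p-1}) in s*s) A_{p-1}) ...) A_1)
\end{verbatim}
It computes $f$ with $k=n$ and $N=n^{p-1}$. It has depth $p$, cost $\Theta(n^p)$, and
$\NL(e_p)=n^p$. For arrays $A,B$ of length $n$ and scalars $c_1,\dots,c_k$, the term $d_k$ is
\begin{verbatim}
    sum (map (a. sum (map (b.
      let s = exp(a*b*c_1) + ... + exp(a*b*c_k) in s*s) B)) A)
\end{verbatim}
It computes $f$ with $N=n^2$. It has depth two, cost $\Theta(kn^2)$, and $\NL(d_k)=kn^2$.

\begin{lemma}\label{lem:indep}
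The $kN$ functions $E_{\beta j}$ are algebraically independent over $\RR(x)$ on every open ball.
\end{lemma}
\begin{proof}
The monomials $m_\beta c_j$ are distinct. After clearing denominators, a nontrivial relation
therefore has the form $\sum_\nu P_\nu\exp(Q_\nu)=0$, with nonzero polynomials $P_\nu$ and
distinct polynomials $Q_\nu$ without constant term. By analyticity it holds everywhere. Choose a
point $x_0$ at which no $P_\nu$ vanishes and the $Q_\nu$ take distinct values. On the ray $tx_0$,
each difference of two $Q_\nu$ is a nonconstant polynomial in $t$. So one summand dominates all
others as $t\to\infty$, a contradiction.
\end{proof}

\section{Blocked traces}\label{sec:traces}

\subsection{Traces and blocks}

\begin{definition}[Trace]
A \emph{trace} on an open ball $U$ of inputs is a finite sequence of nodes, some of which are
designated as outputs. A node is an input, a real constant, or a scalar primitive applied to
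earlier nodes, and it must be defined on all of $U$. For a node $v=\phi(u)$, let $\ord(v)$ be the
order of $\phi$ on the component containing $u(U)$. Other nodes have order zero. The
\emph{weight} of a set of nodes is the sum of their orders.
\end{definition}

We use the same letter for a node and for its value, which is an analytic function on $U$.

\begin{definition}[Block]
A \emph{block} is an interval of consecutive nodes. Its \emph{exports} are those of its nodes
that are outputs or are arguments of nodes outside it. Its \emph{width} is the number of its
exports. A \emph{blocked trace} is a trace with a family of disjoint blocks, which need not cover
it.
\end{definition}

A block may read all earlier nodes and may have any number of local values.

\subsection{Transformation from terms to traces}

The next lemma also covers the languages of Section~\ref{sec:beyond}, where evaluation may
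compute with integers and branch on the sign of a real. In that case $\NL(g)$ is the maximum over
all inputs.

\begin{lemma}\label{lem:trace}
If $g$ returns a result on a nonempty open set of inputs, then on some ball it is computed by a
single trace of weight at most $r\NL(g)$. Each execution of a body forms a block whose width is
at most the volume of its result.
\end{lemma}
\begin{proof}
Evaluate $g$ sequentially on a closed ball, creating a node for each real operation. Moving a
real only copies a reference to its node. At a sign test, the tested function is analytic, so it
either vanishes identically or has a fixed nonzero sign on a smaller closed ball. In the second
case we pass to that ball. The nested balls have a common point, and $g$ terminates there, so the
process ends. All integers and branches are constant on the last ball. By purity, a node created
during an execution of a body can be used afterwards only if it occurs in the result.
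\end{proof}

\subsection{Derivations of a trace}

Fix a trace on $U$ with inputs $x$, and write $\partial_i=\partial/\partial x_i$. Let $\Mer(U)$ be
the field of fractions of the real analytic functions on $U$. Restriction embeds it in $\Mer(U')$
for any ball $U'\subseteq U$. Let $F\subseteq\Mer(U)$ be generated over $\RR(x)$ by the
$E_{\beta j}$, the nodes, and all $\phi^{(l)}(u)$, $l\ge0$, for the unary nodes $\phi(u)$. By the
chain rule, $F$ is closed under each $\partial_i$.

Consider a node $\phi(u)$ of order $o$ with $u$ nonconstant. Choose its equation
$P(t,Y_0,\dots,Y_o)$ of least degree in $Y_o$, and put
\[
 P_l=\frac{\partial P}{\partial Y_l}\bigl(u,\phi(u),\dots,\phi^{(o)}(u)\bigr)\in F .
\]
By minimality, $\partial P/\partial Y_o$ does not vanish identically along $\phi$. Its zeros are
thus isolated, while $u(U)$ is a nondegenerate interval. Hence $P_o\ne0$. Differentiating the
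equation repeatedly now expresses every $\phi^{(l)}(u)$ rationally in
$u,\phi(u),\dots,\phi^{(o)}(u)$. If $u$ is constant, all $\phi^{(l)}(u)$ are real numbers. So $F$
is finitely generated over $\RR(x)$.

We abbreviate a pair $(\beta,j)$ by $\alpha$. The following lemma is an analytic version of the
classical extension of commuting derivations \cite{Kolchin}.

\begin{lemma}[Scaling one exponential]\label{lem:der}
There are a ball $U'\subseteq U$ and derivations $D_\alpha\colon F\to\Mer(U')$ that vanish on
$\RR(x)$, commute with every $\partial_i$, and satisfy $D_\alpha E_\alpha=E_\alpha$ and
$D_\alpha E_{\alpha'}=0$ for $\alpha'\ne\alpha$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:indep}, the $E_\alpha$ extend to a transcendence basis $z_1,\dots,z_t$ of $F$
over $\RR(x)$. In characteristic zero, a derivation $D$ on $F$ that vanishes on $\RR(x)$ is
determined by the values $\xi_b=Dz_b$, and these can be chosen freely:
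$D=\sum_b\xi_b\,\partial/\partial z_b$. The commutator $[\partial_i,D]$ is another such
derivation. Its vector of values on the basis is
\[
 \partial_i\xi-H_i\xi,\qquad\text{where }(H_i)_{ab}=\frac{\partial(\partial_iz_a)}{\partial z_b}\in F .
\]
So $D$ commutes with all $\partial_i$ exactly when $\partial_i\xi=H_i\xi$ for all $i$.

The $\partial_i$ commute with each other. By the Jacobi identity, so do the operators
$[\partial_i,-]$, and hence the operators $\partial_i-H_i$ on $F^t$. This is the integrability
condition of the linear system. Choose $U'$ on which all entries of the $H_i$ are analytic. By
the Frobenius theorem, the system has an analytic solution on $U'$ for any prescribed value at the
centre $x_0$. Let $D_\alpha$ be given by the solution whose coordinate at $E_\alpha$ has initial
value $E_\alpha(x_0)$, and whose other coordinates have initial value zero. For every $\alpha'$,
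\[
 \partial_i\Bigl(\frac{D_\alpha E_{\alpha'}}{E_{\alpha'}}\Bigr)
 =D_\alpha\Bigl(\frac{\partial_iE_{\alpha'}}{E_{\alpha'}}\Bigr)=0,
\]
since $\partial_iE_{\alpha'}/E_{\alpha'}$ is a polynomial. Thus $D_\alpha E_{\alpha'}/E_{\alpha'}$
is constant, and its value at $x_0$ is the required one.
\end{proof}

A derivation obeys the chain rule for $+,-,*,/$, but need not obey it for a unary primitive. For
a node $v=\phi(u)$, define the \emph{defect}
\[
 \delta_{v,\alpha}=D_\alpha v-\phi'(u)\,D_\alpha u .
\]
Put $\delta_{v,\alpha}=0$ at other nodes. Let $\Delta_v$ be the real span of the $kN$ defects
at $v$.

\begin{lemma}[Few defects]\label{lem:defect}
For every node $v$, we have $\dim_\RR\Delta_v\le\ord(v)$.
\end{lemma}
\begin{proof}
Let $v=\phi(u)$ have order $o$. If $u$ is constant, all defects vanish. Otherwise, for
$D=D_\alpha$ put
\[
 \delta^{(l)}=D\bigl(\phi^{(l)}(u)\bigr)-\phi^{(l+1)}(u)\,Du,
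\]
so that $\delta^{(0)}=\delta_{v,\alpha}$. As $D$ commutes with $\partial_i$,
\begin{align*}
 \partial_i\delta^{(l)}
 &=D\bigl(\phi^{(l+1)}(u)\,\partial_iu\bigr)-\phi^{(l+2)}(u)\,\partial_iu\,Du
   -\phi^{(l+1)}(u)\,D\partial_iu\\
 &=\delta^{(l+1)}\,\partial_iu .
\end{align*}
Next, apply $D$ to $P(u,\phi(u),\dots,\phi^{(o)}(u))=0$. Subtract $Du$ times the derivative in $t$
of the equation of $\phi$, evaluated at $t=u$. This leaves
\[
 \sum_{l=0}^oP_l\,\delta^{(l)}=0,\qquad\text{with }P_o\ne0 .
\]
If $o=0$, the defects vanish. If $o>0$, we eliminate $\delta^{(o)}$, and the vector
$\eta=(\delta^{(0)},\dots,\delta^{(o-1)})$ satisfies equations $\partial_i\eta=C_i\eta$. The
matrices $C_i$ have entries in $F$ and do not depend on $\alpha$. Pass to a ball on which they and
the finitely many vectors $\eta$ are analytic. A solution there is determined by its value at the
centre, so these vectors span a real space of dimension at most $o$. The same then holds for their
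first coordinates.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

\subsection{The width inequality}

Consider a blocked trace with $k$ outputs $O_1,\dots,O_k$. Let its blocks $B_1,B_2,\dots$ have
widths $w_1,w_2,\dots$ and weights $T_1,T_2,\dots$. Let $T_0$ be the weight of the nodes outside
the blocks.

\begin{lemma}\label{lem:span}
If $\sum_{b\ge1}w_b\le M$, there is a field $L$ with $\RR(x)\subseteq L\subseteq F$, of
transcendence degree at most $kM$ over $\RR(x)$, such that
\[
 \dim_L\operatorname{span}_L\{D_\alpha O_j\}_{\alpha,j}\le kT_0+\sum_{b\ge1}w_bT_b .
\]
\end{lemma}
\begin{proof}
Draw an edge to each node from each of its arguments, labelled by the corresponding partial
derivative of the primitive. The labels lie in $F$. The value of a path is the product of its
labels, and an empty path has value one. Let $a(v,y)$ be the sum of the values of all paths from
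$v$ to $y$. At each node, $D_\alpha$ obeys the chain rule up to the defect, and it vanishes on
inputs and constants. By induction along the trace,
\begin{equation}\label{eq:prop}
 D_\alpha O_j=\sum_v a(v,O_j)\,\delta_{v,\alpha}.
\end{equation}

For an export $y$ of a block $B$, let $\lambda_{y,j}$ be the sum of the values of the paths from
$y$ to $O_j$ that have no other node in $B$. Let $L$ be generated over $\RR(x)$ by all the
$\lambda_{y,j}$, of which there are at most $kM$. On a path from $v\in B$ to $O_j$, the last node
in $B$ is an export. Splitting the path at that node gives
\[
 a(v,O_j)=\sum_{y\text{ export of }B}\lambda_{y,j}\,a(v,y).
\]
So for $v\in B_b$, and for all $\alpha$ and $j$, the summand of $v$ in \eqref{eq:prop} lies in the
$L$-span of the $w_b$ spaces $a(v,y)\Delta_v$. For $v$ outside the blocks, it lies in one of the
$k$ spaces $a(v,O_j)\Delta_v$. Lemma~\ref{lem:defect} bounds the dimension of each space by
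$\ord(v)$, and we sum over $v$.
\end{proof}

\begin{theorem}[Width inequality]\label{thm:width}
Suppose that a blocked trace computes $G_1,\dots,G_k$ of \eqref{eq:hard}, and that
$\sum_{b\ge1}w_b\le M\le N$. Then
\[
 kT_0+\sum_{b\ge1}w_bT_b\ \ge\ \frac{k^2(N-M)^2}{2N}.
\]
In particular, every trace that computes $G_1,\dots,G_k$ has weight at least $kN/2$.
\end{theorem}
\begin{proof}
Take $L$ from Lemma~\ref{lem:span}, and let $W$ be the $L$-span of the $D_\alpha G_j$. By
Lemma~\ref{lem:der},
\[
 D_{\beta l}G_j=2m_\beta E_{\beta j}E_{\beta l}\quad(l\ne j),\qquad
 D_{\beta j}G_j=2m_\beta\Bigl(2E_{\beta j}^2+\sum_{l\ne j}E_{\beta j}E_{\beta l}\Bigr).
\]
Since $m_\beta$ is a nonzero element of $L$, the space $W$ contains $E_{\beta j}E_{\beta l}$ for
all $\beta$ and all $j\le l$.

By Lemma~\ref{lem:indep} and additivity of transcendence degree, the $E_\alpha$ generate a field of
transcendence degree at least $k(N-M)$ over $L$. So at least that many of them are algebraically
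independent over $L$. Fix such a subset, and let $n_\beta$ of its members have first index $\beta$.
Distinct monomials in these members are linearly independent over $L$. By Cauchy--Schwarz,
\[
 \dim_LW\ \ge\ \sum_{\beta=1}^N\binom{n_\beta+1}{2}\ \ge\
 \frac1{2N}\Bigl(\sum_\beta n_\beta\Bigr)^2\ \ge\ \frac{k^2(N-M)^2}{2N}.
\]
Lemma~\ref{lem:span} gives the inequality. The last statement is the case with no blocks.
\end{proof}

\begin{corollary}\label{cor:width}
If a term $g$ computes $G_1,\dots,G_k$ on a nonempty open set and $M(g)\le N/2$, then
$r\,w(g)\NL(g)\ge k^2N/8$.
\end{corollary}
\begin{proof}
Take the trace of Lemma~\ref{lem:trace}, with only the $G_j$ as outputs. As blocks, take the
executions of the bodies of outermost iterators, and a singleton for every remaining unary node.
Then $T_0=0$, each width is at most $w(g)$, and the widths sum to at most $M(g)$.
\end{proof}

\begin{example}[Log-sum-exp]
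The argument also applies to $\sum_\beta\log s_\beta$. Its derivatives are
$G_j=\sum_\beta m_\beta\pi_{\beta j}$, where $\pi_{\beta j}=E_{\beta j}/s_\beta$ is the softmax. Now
$W$ contains $\pi_{\beta j}\pi_{\beta l}$ for $j\ne l$, and $\pi_{\beta j}-\pi_{\beta j}^2$. The
$\pi_{\beta j}$ with $j<k$ are algebraically independent over $\RR(x)$, since together with the
$s_\beta$ they generate all $E_\alpha$. The same count gives the right-hand side
$((k-1)N-kM)^2/(2N)$ whenever $kM\le(k-1)N$.
\end{example}

\subsection{Cheap gradient principle}

\begin{lemma}\label{lem:size}
Let $g$ be a term of $\Flat$ whose input arrays have length $n$. Every array in $g$ has length
between $n-|g|$ and $n+|g|$, and $M(g)\le|g|(n+|g|)$.
\end{lemma}
\begin{proof}
The length of an array comes from the length of an input through a chain of distinct syntax nodes,
each of which changes it by at most one. A syntax node that lies in no body is executed once. It
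contributes at most $n+|g|$ to the footprint, since every body returns one real.
\end{proof}

We can now state the main result for arrays of reals.

\begin{theorem}\label{thm:flat}
Let $g$ be a term of $\Flat$ over primitives of order at most $r$.
\begin{enumerate}
\item If $p\ge3$ and $g$ is a gradient term for $e_p$ with $M(g)\le n^{p-1}/2$, then
\[ \NL(g)\ge\frac{n^{p+1}}{8r}=\frac{n}{8r}\NL(e_p). \]
\item If $g$ is a gradient term for $d_k$ with $M(g)\le n^2/2$, then
\[ \NL(g)\ge\frac{k^2n^2}{8r}=\frac{k}{8r}\NL(d_k). \]
\end{enumerate}
Both conditions on $M(g)$ hold whenever $|g|\le n/3$.
\end{theorem}
\begin{proof}
Apply Corollary~\ref{cor:width} with $w(g)=1$. If $|g|\le n/3$, then Lemma~\ref{lem:size} gives
$M(g)\le4n^2/9$.
\end{proof}

The total cost of each hard term is proportional to its number of nonlinear operations. So the
overheads in total cost are also $\Omega(n)$ and $\Omega(k)$.

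\begin{corollary}\label{cor:no}
Consider any correct gradient transformation from $\Source$ to $\Flat$ whose output, for each fixed
source term, has size $o(n)$. Its overhead is unbounded on terms of depth two, and is $\Omega(n)$ on
the single term $e_3$.
\end{corollary}

The transformation of \cite{HS} produces terms whose size does not depend on $n$. Their bound
$4\cdot3^p$ therefore cannot hold with outputs in the target language as defined. No change of rules
that keeps the output this small can recover it, or any other bound in terms of $p$. This does not
contradict a bound on running time with general arrays, which we examine in Section~\ref{sec:gen}.

\section{Tightness}\label{sec:tight}

The derivatives of $e_p$ in the entries of $A_l$ are easy. Move the map over $A_l$ to the outside,
drop its sum, and replace \texttt{s*s} by its derivative in $a_l$, which needs two sums over $C$.
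This gives a term of bounded size, depth $p$, cost $O(n^p)$ and volume $O(n)$. In all constructions
for $e_p$ we therefore describe only the $G_j$.

\subsection{The rates and the depth}

The program of Example~\ref{ex:naive} extends to every $e_p$, at cost $O(n^{p+1})$. For $d_k$, one
loop nest per scalar input and one per array give cost $O(k^2n^2)$. So both parts of
Theorem~\ref{thm:flat} are tight up to constants. Two general facts complete the picture. They adapt
standard constructions to $\Flat$, and are proved in the appendix.

\begin{proposition}[Depth one]\label{prop:one}
Let $e$ be a real-valued term of $\Source$ of depth at most one, with total primitives and nonempty
arrays, whose inputs have total volume $d$. It has a gradient term in $\Flat$ of size independent of
the array lengths and of cost $O(\Cost(e)+d)$. The constant does not depend on $e$.
\end{proposition}

\begin{proposition}[Forward mode]\label{prop:fwd}
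Assume that $\cos$ is a primitive. Every fixed real-valued term of $\Source$ of depth $p\ge2$, with
total primitives and arrays of length $n$, has a gradient term in $\Flat$ of bounded size and cost
$O(n^{p+1})$.
\end{proposition}

Such a source term costs $\Theta(n^p)$. For fixed terms of any depth $p\ge3$, the worst-case overhead
of the best gradient term of bounded size is thus $\Theta(n)$.

\subsection{The size condition}

Some condition on size or footprint is necessary, because array lengths are static and loops can be
unrolled. For an array $Q$ of values $m_\beta$, define \texttt{batch(Q)} as
\begin{verbatim}
    let R = map (m. row(m)) Q in
    map (c. sum (map2 (m,s. 2*m*s*exp(m*c)) Q R)) C
\end{verbatim}
It returns the contribution of these $\beta$ to $(G_1,\dots,G_n)$. It has depth two, and costs
$O(n\ell)$ if $Q$ has length $\ell$.

\begin{proposition}
For $p\ge3$, the term $e_p$ has a gradient term in $\Flat$ of cost $O(n^p)$, size $O(n^{p-2})$ and
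footprint $O(n^{p-1})$.
\end{proposition}
\begin{proof}
Shift each of $A_1,\dots,A_{p-2}$ repeatedly and sum every suffix. Differences of consecutive sums
give all their entries as scalars, with size $O(n)$, and with cost and footprint $O(n^2)$. For each of
the $n^{p-2}$ products $\mu$ of one entry from each of these arrays, apply \texttt{batch} to
$\mu A_{p-1}$. Add the results with \texttt{map2}. Each product accounts for size $O(1)$, cost
$O(n^2)$ and footprint $O(n)$.
\end{proof}

So the footprint condition in Theorem~\ref{thm:flat}(1) has the right order for every $p$, and the
size condition has the right order for $p=3$.

\section{Beyond the Target language}\label{sec:beyond}

\subsection{General arrays}\label{sec:gen}

Let $\Gen$ extend $\Flat$ by allowing array entries of any type built from reals, tuples and arrays,
as in the appendix of \cite{HS}. The body of a reduction or scan returns the type of the entries that
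it combines. A body can now return a whole vector of contributions.

\begin{theorem}\label{thm:gen}
Let $p\ge3$. Every gradient term $g$ for $e_p$ in $\Gen$ with $|g|\le n/3$ satisfies
\[
 \NL(g)\,V(g)\ \ge\ \frac{n^{p+2}}{12\,r\,|g|}.
\]
There are gradient terms of bounded size with cost $O(n^{p+1})$ and volume $O(n)$, and with cost
$O(n^p)$ and volume $O(n^2)$.
\end{theorem}
\begin{proof}
Write $V=V(g)$ and $N=n^{p-1}$. Consider an iterator over $\ell$ entries whose body returns volume
$w$. Then $\ell w$ is the volume of its result if it is a map, and of its array argument otherwise. So
\begin{equation}\label{eq:lw}
 \ell w\le V .
\end{equation}
It follows that $M(g)\le|g|V$. The argument on lengths in Lemma~\ref{lem:size} still applies and gives
$\ell\ge2n/3$, so $w(g)\le3V/(2n)$.

If $|g|V\le N/2$, Corollary~\ref{cor:width} gives $r\NL(g)\ge n^{p+2}/(12V)$. Otherwise
$V>N/(2|g|)$, and Theorem~\ref{thm:width} gives $r\NL(g)\ge nN/2$. Then
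$r\NL(g)V>n^{2p-1}/(4|g|)$, which suffices since $p\ge3$.

The first upper bound is that of Example~\ref{ex:naive}. For the second, replace \texttt{s*s} in $e_p$
by \texttt{map (c.\ 2*m*s*exp(m*c)) C}, where \texttt{m} is the product of the $a_l$. Replace the $p-1$
enclosing sums by sums of vectors.
\end{proof}

For terms of bounded size, the $n\times n$ arrays created by the rule of \cite{HS} are thus as small as
a cheap gradient in $\Gen$ permits, up to a constant factor.

\subsection{Arbitrary shapes and bulk primitives}

Practical languages can also split a loop into shorter nested loops. Let $\Reg$ extend $\Gen$ by
integers, conditionals, and arrays of any positive static length. We also allow every first-order
primitive that can be implemented using $+,-,*,/$ on reals, sign tests, and integer computation. This
includes index ranges, indexing, reshaping, transposition, gather, scatter with addition, sorting and
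matrix multiplication. These primitives have no bodies and contribute nothing to depth or to $\NL$.
The iterators are those of $\Gen$. In the upper bound, indexing and integer operations have unit cost.

\begin{theorem}\label{thm:reg}
Let $q\ge p\ge3$, and let $g$ be a gradient term for $e_p$ in $\Reg$ of depth at most $q$. Put
$\tau=r\NL(g)/n^p$ and $\sigma=V(g)/n$. Then
\[
 \tau^{\,q-2}\,\sigma^{\,q-1}\ \ge\ \frac{n^{p-2}}{16^{\,q-1}\,r\,|g|}.
\]
In particular, terms of bounded size, depth at most $q$ and cost $O(n^p)$ have volume
$\Omega(n^{1+(p-2)/(q-1)})$. Some such term has volume $O(n^{1+(p-2)/(q-1)})$.
\end{theorem}
\begin{proof}
Write $K=|g|$, $V=V(g)$ and $N=n^{p-1}$. We have $\sigma\ge1$ because of the output, and $\tau\ge1/2$ by
Theorem~\ref{thm:width}. Put
\[
 w=\frac{n}{16\tau},\qquad\rho=\frac Vw=16\tau\sigma\ge1 .
\]
The claimed inequality is equivalent to
\begin{equation}\label{eq:goal}
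 \sigma\rho^{\,q-2}\ge\frac{n^{p-2}}{16rK}.
\end{equation}
This is immediate if $\rho>n$, since $q\ge p$. So assume $\rho\le n$.

Call an iterator \emph{inner} if its body contains no iterator. Call any other iterator \emph{narrow} if
its body returns volume at most $w$, and \emph{wide} otherwise. By \eqref{eq:lw}, a wide iterator runs
over at most $\rho$ entries, and every iterator runs over at most $V$ entries.

As blocks, take the executions of the bodies of those narrow iterators that lie in no narrow body. Such
an iterator lies in at most $q-2$ bodies, all of them wide. It is therefore executed at most
$\rho^{\,q-2}$ times, and each time its blocks have total width at most $V$. Hence
\[
 \sum_{b\ge1}w_b\le KV\rho^{\,q-2}.
\]
If the right-hand side exceeds $N/2$, then $\sigma\rho^{\,q-2}>n^{p-2}/(2K)$, and \eqref{eq:goal} holds.

Otherwise Theorem~\ref{thm:width} gives $nT_0+\sum_{b\ge1}w_bT_b\ge n^{p+1}/8$. The sum is at most
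$w\tau n^p=n^{p+1}/16$, so $T_0\ge n^p/16$. On the other hand, a unary primitive executed outside the
blocks lies in no narrow body, in at most $q-1$ wide bodies, and in at most one inner body. So
$T_0\le rKV\rho^{\,q-1}$. Together these give $\sigma\rho^{\,q-1}\ge n^{p-1}/(16rK)$. Dividing by
$\rho\le n$ proves \eqref{eq:goal}.

For the upper bound, let $h=\lceil n^{(p-2)/(q-1)}\rceil$, so that $h^{q-2}\cdot hn\ge N$. Divide the
indices $\beta$ into $h^{q-2}$ batches of length $hn$. Pad with the value $m_\beta=0$, which contributes
nothing to $G_j$. Enumerate the batches by $q-2$ nested maps over index ranges of length $h$, each
followed by a sum of $h$ vectors of length $n$. In the innermost of these bodies, build the array $Q$ of
the current batch by indexing, and return \texttt{batch(Q)}. This term has bounded size, depth $q$ and
volume $O(hn)$. Its cost is $O(h^{q-2}\cdot hn^2)=O(n^p)$.
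\end{proof}

\begin{example}
For $p=q=3$ and bounded size, the theorem reads $\tau\sigma^2=\Omega(n)$. Consider gradient programs for
Example~\ref{ex:three} that keep its nesting depth. At cost $O(n^3)$ they need a value with
$\Omega(n^{3/2})$ entries. With values of $O(n)$ entries they cost $\Omega(n^4)$, despite all the
primitives of $\Reg$.
\end{example}

\section{Discussion and future work}

\para{Design space} Corollary~\ref{cor:width} leaves two ways to compute the gradient of $e_p$ cheaply.
Either some outermost body returns $\Omega(n)$ reals, or the footprint is $\Omega(n^{p-1})$. A pure left
fold over scalars whose state is an array takes the first way with linear volume. It escapes
Section~\ref{sec:beyond} because it violates \eqref{eq:lw}. So does a compiler that fuses a sum of vectors
with the map that feeds it. Our results therefore do not count against purity. They show that such an
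accumulating loop has to be available at some stage of compilation. Volume bounds memory from below only
when intermediate values are stored in full.

\para{Primitives and exactness} The proof needs exact results and transcendental functions in the source
program. It says nothing about approximate gradients or polynomial source programs. It does not cover
primitives such as the Gamma function, which satisfy no algebraic differential equation.

\para{Remaining cases} At depth two, our overhead grows with the source term. We do not determine whether
a fixed term of depth two can force an overhead that grows with $n$. We also do not claim that the
trade-off of Theorem~\ref{thm:reg} is tight at every point.

\section{Related Work}

\para{Array languages and AD} The closest work is \cite{HS}, from which we take the languages, the cost
model, the depth parameter, and the rule for reductions used in the appendix. Schenck et al.\
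\cite{Futhark} remark that the accumulations caused by free variables of a map cannot in general be
expressed by the classical data-parallel constructs. Theorem~\ref{thm:reg} gives a quantitative form of
this remark. Accumulation effects are also used in Dex \cite{Dex} and Efficient CHAD \cite{CHAD}.
Bernstein et al.\ \cite{ATL} prove a cheap gradient result for a pure tensor language, and Smeding et al.\
\cite{Horde} differentiate after a transformation to bulk operations. Both have multidimensional arrays,
so their results are consistent with ours.

\para{Lower bounds for differentiation} Baur and Strassen \cite{BS} prove the cheap gradient principle for
arithmetic circuits. Checkpointing \cite{Griewank,GW} trades time for memory in reversing a given
computation, and its classical optimality results compare schedules of that computation. Our examples pose
no such difficulty, as an imperative program differentiates them with constant overhead in both resources.
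Bolte et al.\ \cite{Bolte} relate the cost of certain nonsmooth derivatives to that of matrix
multiplication. Our functions are analytic, and our bounds do not depend on the complexity of another
problem.

\para{Algebraic methods} Lower bounds for programs with elementary functions appear in \cite{GSY,GV}, and
recently for attention in \cite{Saha}. The ingredients of our proof have separate histories. Derivations
are the classical tool for studying relations between exponentials \cite{Ax} and between solutions of
differential equations \cite{Kolchin}. Transcendence degree measures formula size in Kalorkoti's method
\cite{Kalorkoti}. Shoup and Smolensky \cite{SS} use the dimension of a span of products over a subfield.
Cutting a computation into pieces with small boundary goes back to Hong and Kung \cite{HK}, for a fixed
graph. The step that we believe to be new is to take the adjoints of the block exports as scalars, which
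turns the width of a body into a bound on dimension.

\section{Conclusion}

We proved a width inequality for exact gradient computations over primitives of bounded order
(\S\ref{sec:traces}, \S\ref{sec:complexity}). For gradient programs whose size does not grow with the
arrays, it determines how far the guarantee of Huot and Shaikhha can go on arrays of reals. The overhead is
constant at depth one, unbounded at depth two, and $\Theta(n)$ in the worst case from depth three on
(\S\ref{sec:tight}). For such programs, nested arrays recover a cheap gradient only with polynomially larger
intermediate values, and we found the exact exponents for our examples (\S\ref{sec:beyond}).

\appendix
\section{Appendix}

\subsection{Derivative of a reduction}

Both remaining proofs use the rule of \cite{HS} for \texttt{reduce}. Let $t_i=h(t_{i-1},a_i)$ for
$1\le i\le\ell$. The initial value $t_0$ is the unit of the closed operation $h$, so it does not depend on
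the inputs. The chain rule gives
\begin{equation}\label{eq:reduce}
 \frac{\partial t_\ell}{\partial a_i}=\partial_2h(t_{i-1},a_i)\prod_{l>i}\partial_1h(t_{l-1},a_l).
\end{equation}
A left scan computes the $t_i$, and a right scan computes the products. With two shifts and three maps, we
obtain all $\ell$ derivatives in $\Flat$. The body $h$ contains no arrays, so scalar forward mode gives its
two partial derivatives at cost $O(\Cost(h))$. The construction has depth one and costs
$O(\ell\Cost(h))$.

\subsection{Depth one}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Resolve pairs, projections and aliases at compile time. What remains is a list of assignments. Each is a
scalar operation, or an iterator whose body is a scalar straight-line program. Split a \texttt{map2} whose
body has $b$ operations into $O(b+1)$ maps. Each new map either applies one primitive pointwise or
broadcasts one scalar. This changes the cost by at most a constant factor.

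Now give every scalar and array an adjoint, initially zero except for a one at the result. The cost of this
is charged to the assignment that created the variable, or to $d$ for an input. Process the assignments in
reverse order, using a fresh name for each updated adjoint. A scalar operation needs $O(1)$ scalar
operations. A pointwise operation needs $O(1)$ maps of the same length, and a broadcast needs one sum. A
reduction needs \eqref{eq:reduce}, a scaling and a pointwise addition. Each step costs at most a constant
times its assignment. Finally, assemble the adjoints of the inputs at cost $O(d)$.
\end{proof}

\subsection{Forward mode}

\begin{proof}[Proof of Proposition~\ref{prop:fwd}]
Give each variable $x$ a tangent variable $\dot x$ of the same type. By induction on $e$, we construct a term
$\dot e$ of no greater depth that computes the directional derivative. Variables, constants, \texttt{let},
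pairs, projections and scalar operations follow the usual rules. For a reduction, take the dot product of
\eqref{eq:reduce} with the tangent of its array. For \texttt{map2 (x,y.$h$) $e_1$ $e_2$}, let $Z_{uv}$ be the
same map with body $\dot h[u/\dot x,v/\dot y]$. Since $\dot h$ is affine in $(\dot x,\dot y)$, the tangent is
the pointwise expression
\[
 Z_{00}+(Z_{10}-Z_{00})\,\dot e_1+(Z_{01}-Z_{00})\,\dot e_2 .
\]

A scan over an array of ones and a shift give $I=[1,\dots,n]$. The $j$-th unit vector has entries
\[
 \frac1n\sum_{l=1}^n\cos\bigl(2\pi l(i-j)/n\bigr),\qquad 1\le i\le n,
\]
so a term of depth two computes it from $j$ and $I$. For each input array, map over $j\in I$ a body that builds
this vector and evaluates $\dot e$ in that direction. The other tangents are zero, and are bound once outside
the map. Each scalar input needs one more evaluation of $\dot e$. The size is independent of $n$, and the cost
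is $O(n(n^2+n^p))=O(n^{p+1})$.
\end{proof}

\end{document}
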